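# Hubs and Search Cost of Left and Right Bregman Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bregman divergence gives each query a left and a right nearest neighbor (NN), and convex duality turns either problem into the other. We show that on a given database the two can behave very differently. Fix the dimension $D\ge2$, and draw $n$ points and a query from a density bounded above and below on a bounded convex set. For every Bregman divergence, the most popular $\epsilon n$ points supply the right NN for an expected $O(\epsilon\log\frac2\epsilon)$ fraction of queries, and the left NN for an expected $O(\sqrt\epsilon\log^2\frac2\epsilon)$ fraction. The constants do not depend on the divergence. For $\epsilon\ge1/n$, a divergence depending on $n$ and $\epsilon$ attains order $\sqrt\epsilon$ in every dimension. For retrieval, the advantage changes sides. With high probability, every divergence admits exact left search in linear space and logarithmic time. For $D\ge6$ and a divergence depending on the database, reporting $\lceil\log n\rceil$ right NNs equally fast requires nearly $n^{\lfloor D/3\rfloor}$ space on a pointer machine.

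## 1. Introduction

Given a database $X$, a Bregman divergence $d_f$, and a query $q$, the *left* NN minimizes $d_f(x,q)$ over $x\in X$ and the *right* NN minimizes $d_f(q,x)$. Cayton (2008) introduced Bregman ball trees for the left problem and handled the right one by passing to the conjugate $f^*$. That reduction also replaces $X$ by $\nabla f(X)$, and an evenly spread database may have a very uneven image. So a question remains: *if the database is evenly spread and the divergence is arbitrary, does the side matter?*

This paper shows that it does, for random data in fixed dimension. We first consider *hubs*, points that are the NN of disproportionately many queries. Hubs determine, for instance, how many predictions can be changed by corrupting a few labels. On the right, an $\epsilon$ fraction of the database can answer only about an $\epsilon$ fraction of the queries. On the left it can answer a $\sqrt\epsilon$ fraction, even for uniform data in a square. Our main result is that, up to logarithms, no divergence in any dimension does worse.

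That the exponent is $1/2$ in every dimension is special to Bregman balls. General convex sets can overlap far more heavily, and we rule this out with a Fourier argument.

We then consider retrieval, where the left side is the better one. We give an exact left NN structure with linear space and logarithmic query time for every divergence. For $D\ge6$ and queries that ask for $\lceil\log n\rceil$ neighbors, we prove that no pointer machine structure matches this on the right.

## 2. Background

This section fixes the setting and reviews related work.

### 2.1. Bregman Balls

Throughout, $D\ge2$ and $K\subset\mathbb R^D$ is a bounded open convex set of volume 1. We write $|\cdot|$ for volume and $\#$ for cardinality. The database $X=\{x_1,\dots,x_n\}$, $n\ge2$, is an i.i.d. sample from a distribution $\mu$ on $K$ with density in $[1/\kappa,\kappa]$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $D$ and $\kappa$.

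The base function $f$ is any strictly convex differentiable function on $K$. With $\ell_q$ its tangent plane at $q\in K$,
$$d_f(x,q)\equiv f(x)-\ell_q(x),\qquad B(q,R)\equiv\{x\in K: d_f(x,q)\le R\}.$$
Balls are convex. Both $d_f(\cdot,q)$ and $d_f(q,\cdot)$ increase strictly along rays from $q$, so spheres are null sets and ties have probability zero. For $0<v<1$, let $B_q(v)$ be the ball around $q$ of volume $v$, and put $B_q(1)=K$.

**Definition 1.** *For a given side, let $p_i$ be the $\mu$-measure of the queries whose NN is $x_i$. The hub share is*
$$H(\epsilon)\equiv\mathbb E\max_{\#S\le\epsilon n}\ \sum_{i\in S}p_i .$$

We use three standard facts.

- **(G1)** For $t\ge1$, convexity gives $B(q,tR)\subset q+t(B(q,R)-q)$. Hence $|B(q,tR)|\le t^D|B(q,R)|$.
- **(G2)** If $W$ is bounded and convex, $A\subset W$ has positive volume, and $h$ is affine, then $\sup_W|h|\le4D\frac{|W|}{|A|}\sup_A|h|$ (Brudnyi & Ganzburg, 1973).
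- **(G3)** A convex body lies between its John ellipsoid and the concentric $D$-fold dilate of that ellipsoid. A nonnegative affine function on the body is at most $D+1$ times its value at the centroid.

### 2.2. Hubs and NN Search

Under a norm, a point can be the NN of only boundedly many other points. This underlies the consistency theorem of Stone (1977). Devroye et al. (2017) study the measures of Euclidean Voronoi cells, and hubs are usually treated as an effect of high dimension (Radovanović et al., 2010). In analysis, Bregman balls are called sections of $f$. Caffarelli and Gutiérrez (1996) prove covering and maximal theorems for them under a doubling condition on the Monge–Ampère measure. We know of no earlier bound on hubs that is uniform in $f$.

Exact Bregman search lifts to linear optimization in $\mathbb R^{D+1}$ (Boissonnat et al., 2010). For arbitrary data this gives near-linear space and query time about $n^{1-1/\lceil D/2\rceil}$ (Matoušek, 1993). The approximate structures of Abdullah et al. (2012) and Abdelkader et al. (2019) are faster, but their bounds involve condition numbers of $f$. Logarithmic time on random Euclidean data is classical (Friedman et al., 1977). Pham and Wagner (2025) leave the analogous bound open for KD-trees with decomposable divergences. We obtain it for left search under all divergences, using a different structure.

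Several of our tools are borrowed. Section 3.1 parallels the theory of Macbeath regions (Ewald et al., 1970), and our search structure resembles the hierarchy that Arya et al. (2017) build from those regions. Bounding a union through pairwise intersections is the method of Córdoba (1977). Other sources are credited where they are used.

## 3. Overlap of Bregman Balls

This section bounds how much balls of equal volume can overlap. Write $B^\delta$ for $B$ shrunk by the factor $1-\delta$ about its centroid, and call $B^{1/2}$ the *core* of $B$. A *$v$-packing* is a family of balls of volume $v$ with disjoint cores. A set of volume $Tv$ contains at most $2^DT$ members of a $v$-packing.

For round balls, disjoint cores force bounded overlap. General convex sets behave much worse. Consider about $w^{1-D}$ tubes of length 1 and width $w$ that share an endpoint and have disjoint cores. Their total volume is about 1, but their pairwise intersections sum to at least $cw^{2-D}$. We show that for Bregman balls the excess is only logarithmic.

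### 3.1. Packing

**Claim 2.** *Let $B=B(q,R)$ and $B'=B(q',R')$ with $R\le R'$. If $B'$ meets $B^\delta$, then $B\subset B(q',2(D+1)R'/\delta)$.*

*Proof.* The function $h=R-d_f(\cdot,q)+d_f(\cdot,q')$ is affine, and $h\ge d_f(\cdot,q')\ge0$ on $B$. At a point of $B'\cap B^\delta$ it is at most $2R'$, and by (G3) at least $\delta\sup_Bh/(D+1)$. □

Combining this with (G1), for balls $B_1,B_2$ of volume $v$ we get
$$B_1^\delta\cap B_2^\delta\ne\emptyset\ \Longrightarrow\ B_1\cup B_2\text{ lies in a convex set of volume at most }C\delta^{-D}v.\tag1$$

**Claim 3.** *Any family of balls of volume $v$ contains a $v$-packing, of some size $N\le2^D/v$, such that every ball of the family lies in one of $N$ convex sets of volume at most $Cv$.*

*Proof.* Take a maximal packing. The core of any ball of the family meets the core of a member. By (1) and (G2), the ball lies in a constant dilate of that member's John ellipsoid. □

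### 3.2. Caps

A ball lifts to a cap of the epigraph of $f$. We will bound the indicator of each cap by a function that is nonnegative on the epigraph and oscillates outside it. The oscillation makes these functions nearly orthogonal.

Identify an affine function $a(p)=\tau+\langle\xi,p\rangle$ on $\mathbb R^{D+1}$ with $(\tau,\xi)\in\mathbb R^{D+2}$. For bounded, compactly supported $h$, define
$$\Psi h(p)\equiv\int\psi(a(p))\,h(a)\,da,\qquad\psi(t)\equiv\sum_{k=0}^{D+1}(-1)^k\binom{D+1}k\mathbf 1_{[0,5)}(t+5k).$$
On $t\ge0$, $\psi$ is simply the indicator of $[0,5)$. The next claim is the Parseval bound for the ridgelet transform (Murata, 1996; Candès, 1999).

**Claim 4.** $\|\Psi h\|_2\le C\|h\|_2$.

*Proof.* The adjoint sends a test function $g$ to $\int\psi(\tau+\langle\xi,p\rangle)g(p)\,dp$. The Fourier transform of this in $\tau$ is $\hat\psi(s)\hat g(-s\xi)$, and
$$\iint|\hat\psi(s)|^2|\hat g(-s\xi)|^2\,d\xi\,ds=\|\hat g\|_2^2\int|\hat\psi(s)|^2|s|^{-D-1}ds.$$
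The last integral is finite, since $\psi\in L^2$ and $\hat\psi(s)=O(|s|^{D+1})$ near zero. □

**Claim 5.** *Suppose $f\ge0$. Let $B_j=B(q_j,R_j)$, $1\le j\le N$, be obtained from a $v$-packing by enlarging each radius by a factor of at most 2. Write $\ell_j=\ell_{q_j}$ and*
$$\Gamma_j\equiv\{(x,t):x\in K,\ f(x)/R_j\le t\le\ell_j(x)/R_j+3\}.$$
*Then $\int(\sum_j\mathbf 1_{\Gamma_j})^2\le CNv\log^2(2N)$.*

*Proof.* Order the balls by increasing radius. Since $f\ge0$, the convex sets
$$\Omega_j=\{(x,t):x\in K,\ t\ge f(x)/R_j\}$$
increase with $j$. Put $a_j(x,t)=1+t-\ell_j(x)/R_j$. Then $\Gamma_j=\{p\in\Omega_j:a_j(p)\le4\}$, and
$$a_j(x,t)\ge1+d_f(x,q_j)/R_j\quad\text{on }\Omega_j.\tag2$$

Let $U_j$ be the set of affine $a$ with $|a-a_j|\le1/4$ on $\Gamma_j$. By (G1) and (G3), $\Gamma_j$ lies in an ellipsoid of volume $Cv$. The affine functions bounded by $1/4$ on an ellipsoid form a set whose volume is inversely proportional to that of the ellipsoid. Hence $|U_j|\ge c/v$.

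Every $a\in U_j$ satisfies
$$a\ge a_j/2\quad\text{on all of }\Omega_j.\tag3$$
To see this, let $p_0=(q_j,f(q_j)/R_j)$, so that $a_j(p_0)=1$. Given $p\in\Omega_j$, put $s=a_j(p)\ge1$. The point $p'=p_0+(p-p_0)/s$ lies in $\Gamma_j$. So $b=a-a_j$ satisfies $|b(p)|=|s\,b(p')-(s-1)b(p_0)|\le s/2$.

Define $\varphi_j=\Psi(\mathbf 1_{U_j}/|U_j|)$. By (3), $\varphi_j\ge0$ on $\Omega_j$. Also $\varphi_j=1$ on $\Gamma_j$, where every $a\in U_j$ takes values in $[0,5)$.

The sets $U_j$ have bounded overlap. Suppose $a\in U_i\cap U_j$ with $i\le j$. For $x\in B_i$, the point $p=(x,f(x)/R_i)$ lies in $\Gamma_i\subset\Omega_j$, so $a_j(p)\le2a(p)<9$. By (2), $B_i\subset B(q_j,8R_j)$, a set of volume at most $16^Dv$. Taking the largest $j$ with $a\in U_j$ and counting cores, we find that $a$ lies in at most $32^D$ of the sets. Claim 4 now gives, for every index set $J$,
$$\Big\|\sum_{j\in J}\varphi_j\Big\|_2^2\le C\sum_{j\in J}\frac1{|U_j|}\le Cv\,\#J.\tag4$$

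We finish with the Rademacher–Menshov argument. For each $p$,
$$\sum_j\mathbf 1_{\Gamma_j}(p)\le\sum_{j:\,p\in\Omega_j}\varphi_j(p).$$
The indices on the right form a suffix of $1,\dots,N$, which splits into $O(\log2N)$ dyadic intervals. The square of the left side is therefore at most
$$C\log(2N)\sum_J\Big(\sum_{j\in J}\varphi_j(p)\Big)^2,$$
where $J$ ranges over all dyadic intervals in $1,\dots,N$. Integrate and apply (4), noting that $\sum_J\#J=O(N\log2N)$. □

### 3.3. From Caps to Balls

Balls of equal volume may have wildly different radii, and the caps of two intersecting balls need not intersect. We are free, however, to subtract a tangent plane from $f$. We will divide the balls into groups, each served by a single such plane.

**Claim 6.** *If a $v$-packing $B_1,\dots,B_N$ lies in a convex set $W$ of volume at most $Tv$, where $T\ge2$, then*
$$\sum_{i,j}|B_i\cap B_j|\le CNv\log^4T.$$

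*Proof.* Round each radius $R_j$ up to a power of two. By (G1) the enlarged balls lie in $2W-W$, whose volume is at most $CTv$ by (G3). After enlarging $W$ and $T$, we may assume they lie in $W$. Note that $N\le2^DT$.

Let $L=\lceil\log_2(4DT^2N)\rceil$ and color $j$ by $\log_2R_j\bmod L$. Join $i$ and $j$ if they have the same color and $|B_i\cap B_j|\ge v/T$. We have $|\ell_i-\ell_j|\le\max(R_i,R_j)$ on $B_i\cap B_j$. So for joined pairs, (G2) gives
$$|\ell_i-\ell_j|\le4DT^2\max(R_i,R_j)\quad\text{on }W.\tag5$$

Let $\Pi_j$ be the connected component of $j$ among the balls of radius at most $R_j$. If $\Pi_i$ meets $\Pi_j$ and $R_i\le R_j$, then $\Pi_i\subset\Pi_j$. As in heavy path decomposition, give $j$ the rank $\lfloor\log_2\#\Pi_j\rfloor$. A *class* consists of the balls of one color and one rank. There are $O(\log^2T)$ classes.

Within a class, the relation $\Pi_i\cap\Pi_j\ne\emptyset$ is transitive. Indeed, suppose $\Pi_i$ and $\Pi_k$ both meet $\Pi_j$. If one of them contains $\Pi_j$, they meet each other. Otherwise both lie in $\Pi_j$, and equal ranks prevent them from being disjoint. Call the resulting equivalence classes *groups*. Joined balls of a class are in the same group.

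Fix a group $G$ and a member $o$ of least radius. Then $o\in\Pi_j$ for every $j\in G$. Subtract $\ell_o$ from $f$, which leaves $d_f$ unchanged. Summing (5) along a path from $o$ to $j$ in $\Pi_j$ yields
$$f\ge0\ \text{ on }K,\qquad f\le2^LR_j\ \text{ on }B_j\quad(j\in G).$$

Suppose $x$ lies in $m(x)>0$ balls of $G$, and let $R$ be the least of their radii. The cap of each such ball contains $(x,t)$ for all $t\in[f(x)/R_j,\,f(x)/R_j+2]$. For the balls of radius $R$, these intervals coincide. The other balls have $R_j\ge2^LR\ge f(x)$, so their intervals all contain $[1,2]$. Thus at least $m(x)/2$ caps share a unit interval above $x$, and Claim 5 gives
$$\sum_{i,j\in G}|B_i\cap B_j|=\int m(x)^2dx\le Cv\,\#G\,\log^2T.$$

Pairs in different groups of a class contribute at most $N^2v/T\le2^DNv$ in total. The squared $L^2$ norms of $\sum_j\mathbf 1_{B_j}$ over the separate classes therefore add up to at most $CNv\log^2T$. Cauchy–Schwarz over the classes completes the proof. □

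### 3.4. Localizing

Taking $W=K$ in Claim 6 would cost a power of $\log(1/v)$, and $v$ will be about $1/n$. We avoid this loss by cutting the packing into small clusters.

**Theorem 7.** *Let $E\subset K$ be measurable and $0<\lambda\le1$. If every member of a $v$-packing $B_1,\dots,B_N$ satisfies $|B_i\cap E|\ge\lambda v$, then*
$$Nv\le C\lambda^{-2}\log^4(2/\lambda)\,|E|.$$

*Proof.* Put $\delta=\lambda/2D$ and $E_i=E\cap B_i^\delta$, so that $|E_i|\ge\lambda v/2$. Call $i,j$ *adjacent* if $B_i^\delta$ meets $B_j^\delta$.

Let $A_i$ be an affine map taking the unit ball to the John ellipsoid of $B_i$. By Cholesky factorization, we may represent it as a lower triangular $(D+1)\times(D+1)$ matrix with positive diagonal, acting on $(1,x)$. The coordinates of $A_i^{-1}$ are at most $D$ in absolute value on $B_i$. By (1) and (G2), for adjacent $i,j$ the entries of $A_i^{-1}A_j$ are bounded by some $P=C\lambda^{-D}\ge2$. In particular, corresponding diagonal entries of $A_i$ and $A_j$ are within a factor $P$.

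Scale the columns of $A_i$ so that its diagonal entries are rounded down to integer powers of $P$, and call the result $\tilde A_i$. Keep only the balls with the most common vector of parities of the exponents. This retains at least a $2^{-D}$ fraction. Adjacent balls now have equal exponents, so $\tilde A_i^{-1}\tilde A_j$ has unit diagonal and entries bounded by $P^2$.

A product of $k$ such matrices has entries bounded by $C(kP^2)^D$, because any product of $D+1$ strictly lower triangular matrices vanishes. Also, $\tilde A_j^{-1}B_j$ lies within distance $DP$ of the origin, and $\det\tilde A_i\le Cv$. Hence the balls within $k\ge1$ steps of $i$ lie in a convex set of volume $(kP)^Cv$. Counting cores, there are at most $(kP)^C$ of them.

Now apply region growing (Awerbuch, 1985). Pick a remaining ball, and let $G_k$ be its $k$-step neighborhood among the remaining balls. Take the least $k\ge0$ with $\#G_{k+1}\le2\#G_k$. Then $\#G_k\ge2^k$, which forces $k=O(\log P)$. Keep $G_k$ as a cluster, remove $G_{k+1}$, and repeat. The clusters contain at least $2^{-D-1}N$ balls in all. No two clusters are adjacent, and each lies in a convex set of volume $P^Cv$.

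For a cluster $G$, Cauchy–Schwarz and Claim 6 give
$$\Big(\frac{\lambda v\,\#G}2\Big)^2\le\Big|\bigcup_{i\in G}E_i\Big|\cdot Cv\,\#G\,\log^4P.$$
The unions belonging to different clusters are disjoint subsets of $E$. Summing the resulting lower bounds on their volumes proves the theorem. □

## 4. Left and Right Hubs

This section determines the worst hub share on each side, up to logarithms. For a given side, let $V_q(x)$ be the volume of the points of $K$ that are at least as close to $q$ as $x$ is. This is a continuous version of the "number closer" measure of Cayton (2008). Let
$$\phi(\epsilon)\equiv\sqrt\epsilon\,\big(4+\ln(1/\epsilon)\big)^2,$$
an increasing function on $(0,1]$.

### 4.1. Upper Bounds

**Claim 8.** *On the left, for measurable $E\subset K$ and $v>0$,*
$$|\{(x,q)\in E\times K:V_q(x)\le v\}|\le Cv\,\phi(|E|).$$

*Proof.* For $v\ge1$ this is trivial. Otherwise the left side equals $\int_K|E\cap B_q(v)|\,dq=v\int_0^1|Q_\lambda|\,d\lambda$, where $Q_\lambda=\{q:|E\cap B_q(v)|\ge\lambda v\}$. Apply Claim 3 to the balls $B_q(v)$ with $q\in Q_\lambda$. Each contains its center, so Theorem 7 gives
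$$|Q_\lambda|\le CNv\le C\lambda^{-2}\log^4(2/\lambda)|E|.$$
Integrate, using this bound for $\lambda>\phi(|E|)$ and $|Q_\lambda|\le1$ otherwise. □

On the right, a stronger bound holds at every point.

**Claim 9.** *On the right, $|\{q\in K:V_q(x)\le v\}|\le Cv$ for all $x\in K$ and $v>0$.*

*Proof.* Call this set $Q$. A point $y$ is at least as close to $q$ as $x$ is exactly when $\ell_y(q)\ge\ell_x(q)$. Let $y$ lie in a simplex with vertices in $Q$. The affine function $\ell_y-\ell_x$ is nonnegative at $y$, hence at some vertex. So every such simplex has volume at most $(D+1)v$.

If all these volumes vanish, $Q$ lies in a hyperplane. Otherwise, take a simplex whose volume is at least half the supremum. Every point of $Q$ has barycentric coordinates in $[-2,2]$ with respect to it, so $|Q|\le Cv$. □

The popular points in Definition 1 are selected after seeing the data. A moment bound accounts for this.

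**Theorem 10.** *For $\mu$ as in section 2.1, every $f$, every $n$, and $0<\epsilon\le1$,*
$$H_{\rm right}(\epsilon)\le C\epsilon\log(2/\epsilon),\qquad H_{\rm left}(\epsilon)\le C\sqrt\epsilon\,\log^2(2/\epsilon).$$

*Proof.* Let $Y=np_1$. Let $\mathcal A$ be the event that $p_1$ is among the $\lfloor\epsilon n\rfloor$ largest $p_i$, with ties broken at random. By symmetry, $H(\epsilon)=\mathbb E[Y\mathbf 1_{\mathcal A}]$ and $\Pr(\mathcal A)\le\epsilon$.

Given $x_1=x$, the probability that $x_1$ is the NN of $q$ is at most $e^{-nV_q(x)/2\kappa}$. For $r\ge1$ and $\beta=n/(2\kappa r)$, Minkowski's integral inequality gives
$$\mathbb E[Y^r\mid x_1=x]^{1/r}\le h_r(x)\equiv\kappa n\int_Ke^{-\beta V_q(x)}dq=\kappa n\int_0^\infty\beta e^{-\beta v}\,|\{q:V_q(x)\le v\}|\,dv.$$

On the right, Claim 9 gives $h_r\le Cr$. By Hölder's inequality, $H(\epsilon)\le Cr\epsilon^{1-1/r}$. Take $r=1+\ln(1/\epsilon)$.

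On the left, Claim 8 gives $\int_Eh_3\le C\phi(|E|)$ for every $E$. Put $\pi(x)=\Pr(\mathcal A\mid x_1=x)$. The set $E_t=\{\pi^{2/3}>t\}$ has volume at most $\kappa\epsilon t^{-3/2}$, so $\phi(|E_t|)\le\sqrt\kappa\,t^{-3/4}\phi(\epsilon)$ for $0<t\le1$. Applying Hölder's inequality conditionally on $x_1$,
$$H(\epsilon)\le\kappa\int_Kh_3\,\pi^{2/3}=\kappa\int_0^1\!\!\int_{E_t}h_3\,dx\,dt\le C\phi(\epsilon).\qquad\square$$

### 4.2. Attaining the Square Root

We now give a divergence whose balls are thin strips through a common corner.

**Theorem 11.** *Let $\mu$ be uniform on $(0,1)^D$. For every $n$ and $\epsilon\in[1/n,1]$, some Legendre function $f$ has $H_{\rm left}(\epsilon)\ge c\sqrt\epsilon$.*

*Proof.* Write $u,w$ for the first two coordinates and $\theta=w/u$. Let $f$ be $ue^{Aw/u}$ plus the negative entropy, where $A>0$. This is a Legendre function on the positive orthant. With $\Delta=\theta-\theta_q$, the first term contributes
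$$ue^{A\theta_q}(e^{A\Delta}-1-A\Delta)$$
to $d_f(x,q)$. As $A\to\infty$, the ratio $d_f(x,q)/(Ae^{A\theta_q})$ tends to the *gap* $g=\theta_qu-w$ if $g>0$, and to infinity if $g<0$. So if a point $x^*\in X$ has the least positive gap, then almost surely it is the left NN for all large $A$.

Put $\rho=\sqrt\epsilon$, $E=\{x\in K:u,w\le\rho\}$, $m=\lfloor\epsilon n\rfloor$, and $Z=\#(X\cap E)$. Let $S$ be a uniformly random subset of $X\cap E$ of size $\min(m,Z)$. We bound $\Pr(x^*\in S)$ by successive conditioning.

1. With probability $1/4$, $\theta_q\in[1/2,1]$.
2. The strip $0<g\le\rho/4$ then has volume between $\rho/8$ and $1/4$. Since $n\rho\ge1$, it contains a data point with probability at least $1-e^{-1/8}$.
3. Given its gap $g\le\rho/4$, the first coordinate of $x^*$ is uniform on $(g/\theta_q,1)$. So $x^*\in E$ with probability at least $\rho/2$.
4. Given $x^*$, each other point lies in $E$ with probability at most $4\epsilon/3$. So $Z$ has conditional mean at most $4m$. By Jensen's inequality, $x^*\in S$ with probability at least $\mathbb E\frac m{m+Z}\ge\frac15$.

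Thus $\Pr(x^*\in S)\ge c\sqrt\epsilon$. The set $S$ does not depend on the query, so Fatou's lemma gives the result for large $A$. □

In particular, the most popular of $n$ uniform points can be the left NN of an expected $cn^{-1/2}$ fraction of queries, and no divergence raises this above $Cn^{-1/2}\log^2n$.

## 5. Left and Right Retrieval

This section compares the cost of finding the $k$ nearest neighbors on the two sides. We charge unit cost for real arithmetic, floors, evaluations of $f$ and $\nabla f$, and membership tests in $K$.

### 5.1. Cells

A *cell* is a parallelepiped $SU(z+[0,1]^D)$. Here $S$ is diagonal with powers of two on its diagonal, $U$ is a lower triangular integer matrix with unit diagonal, and $z\in\mathbb Z^D$. For fixed $S$ and $U$, the cells tile space. Write $tT$ for the concentric $t$-fold dilate of a cell $T$.

**Claim 12.** *There is a power of two $\Lambda=\Lambda(D)$ such that, for every power of two $v$:*

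*(a) A bounded convex set of volume at least $\Lambda v$ contains a cell of volume $v$.*

*(b) A convex set of volume at most $tv$ that contains a cell $T$ of volume $v$ lies in $4DtT$.*

*(c) For constant $t$, the dilate $tT$ contains $O(1)$ cells of volume at least $|T|/2$. They can be listed in constant time.*

*Proof.* (a) The set contains an open ellipsoid that is a translate of the image of the unit ball under a lower triangular $L$, with positive diagonal and $\det L\ge c\Lambda v$. For large $\Lambda$ we can choose $S$ with $\det S=v$ and $S_{ii}\le L_{ii}/D^2$. Integer column operations reduce each entry of $L^{-1}S$ modulo the diagonal entry of its row, working from the top row down. This gives $U$ such that all entries of $L^{-1}SU$ are bounded by $D^{-2}$. The cell of this tiling that contains the ellipsoid's center lies in the ellipsoid.

(b) Apply (G2) to the centered coordinates of $T$.

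(c) Let $T$ have parameters $S,U,z$, and let such a cell in $tT$ have parameters $S',U',z'$. The matrix $M=U^{-1}S^{-1}S'U'$ and the vector $Mz'-z$ are bounded. The diagonal of $M$ is that of $S^{-1}S'$ and has product at least $1/2$, so it is also bounded below. Hence $M$ and $Mz'-z$ have entries in $2^{-b}\mathbb Z$ for a constant $b$. This leaves $O(1)$ candidates to check. □

### 5.2. Building

We keep only cells that nearly fill a sublevel set. A cell $T\subset K$ of volume $v$ *passes* if there is an affine $\ell$ such that

- $f\le\ell$ at all vertices of $T$, and
- every cell of volume $2\Lambda v$ in $8D\Lambda^2T$ has a vertex that lies outside $K$ or satisfies $f>\ell$.

Testing this amounts to solving $O(1)$ systems of linear inequalities of constant size.

**Claim 13.** *A cell of volume $v$ that lies in a ball of volume at most $\Lambda v$ passes. Only $O(1/v)$ cells of volume $v$ pass.*

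*Proof.* For the first statement take $\ell=\ell_q+R$. The ball is convex and too small to contain a cell of volume $2\Lambda v$.

Now let $T$ pass. The convex set $\Sigma=\{x\in K:f(x)\le\ell(x)\}$ contains $T$, and we claim that $|\Sigma|<2\Lambda^2v$. Otherwise $\Sigma$ has a convex subset of exactly that volume containing $T$. By Claim 12, this subset lies in $8D\Lambda^2T$ and contains a cell of volume $2\Lambda v$, contradicting the test.

The set $\Sigma$ need not be a ball centered in $K$. It does equal $\{g\le R\}$, where $R=\sup_K(\ell-f)$ and $g=f-\ell+R$ has infimum 0. Dilating about points where $g$ is nearly 0 gives the volume bound in (G1). So Claims 2 and 3 hold for these sets, with $g$ in place of $d_f(\cdot,q)$.

If $2\Lambda^2v<1$, raise each $\ell$ until $|\Sigma|=2\Lambda^2v$ and apply Claim 3. Every passing cell then lies in one of $O(1/v)$ convex sets of volume $O(v)$. If $2\Lambda^2v\ge1$, the single set $K$ serves. By Claim 12, each of these sets contains $O(1)$ cells of volume $v$. □

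Parallelepipeds have bounded VC dimension. By the relative deviation bound of Vapnik and Chervonenkis (1974), with probability at least $1-1/n$ every parallelepiped $T$ satisfies
$$\tfrac12n\mu(T)-C\log n\le\#(X\cap T)\le2n\mu(T)+C\log n.\tag6$$
Assume (6). Choose a power of two $v_*=\Theta((k+\log n)/n)$ large enough that every cell of volume $v_*$ in $K$ contains at least $k$ data points. If $v_*\ge1/\Lambda$, brute force takes $O(k+\log n)$ time, so assume otherwise.

The data structure is a layered graph. Its root is a cell of volume $1/\Lambda$ in $K$, which we take as part of the description of $K$. The children of a node $T$ of volume $v>v_*$ are the passing cells of volume $v/2$ in $4D\Lambda T$. Equal cells are merged.

Each node also receives a list of data points. The root receives $X$. Any other node $T$ receives the points of $4D\Lambda T$ that occur in a parent's list. Only the bottom lists are retained.

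The layer of volume $v$ has $O(1/v)$ nodes, each with $O(1)$ children and, by (6), a list of size $O(nv)$. The final size is therefore $O(n)$. Each layer costs $O(n)$ time for filtering lists and $O(v^{-1}\log n)$ time for merging cells by sorting. The total is $O(n\log n)$.

### 5.3. Searching

The *score* of a cell is the maximum of $d_f(\cdot,q)$ over its vertices. The search starts at the root and always moves to the child of least score. At the bottom it selects the best $k$ points of the list. There is no backtracking.

We check by induction that the current cell $T$, of volume $v$, lies in $B_q(\Lambda v)$. This holds at the root. It implies $B_q(\Lambda v)\subset4D\Lambda T$ by Claim 12(b). The smaller ball $B_q(\Lambda v/2)$ contains a cell of volume $v/2$, which passes and so is a child of $T$. The chosen child has no larger score, so it too lies in $B_q(\Lambda v/2)$.

The final cell contains at least $k$ data points, so the $k$ left NNs lie in $B_q(\Lambda v_*)$. They therefore lie in $4D\Lambda T$ for every $T$ on the path, and all appear in the final list. The path has length $O(\log n)$ and the list has size $O(k+\log n)$. We have proved the following.

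**Theorem 14.** *For $\mu$ as in section 2.1, with probability at least $1-1/n$ the following holds for all $f$ and all $k\le n$. A structure of size $O(n)$, built in $O(n\log n)$ time, returns the exact $k$ left NNs of any $q\in K$ in $O(k+\log n)$ worst-case time.*

### 5.4. Searching on the Right

On the right, the spread of the data is no help: the divergence can encode an arbitrary instance. Place the origin in $K$ and write points as $(y,b)\in\mathbb R^2\times\mathbb R^{D-2}$.

**Claim 15.** *Almost surely, for any affine functions $h_1,\dots,h_n$ on $\mathbb R^{D-2}$, there is a smooth strongly convex $f$ on $\mathbb R^D$ such that the right NNs of $(0,b)$ are the points $x_i$ with the largest $h_i(b)$.*

*Proof.* Write $x_i=(y_i,b_i)$. Almost surely the directions $e_i=y_i/\|y_i\|$ are distinct. For small $\eta>0$, the functions $a_i(y,b)=\langle e_i,y\rangle+\eta h_i(b)$ satisfy $a_i(x_i)>a_j(x_i)$ for all $j\ne i$. For small $\eta'>0$, the strongly convex function
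$$\max_i\big(a_i(x)+\eta'\|x-x_i\|^2\big)$$
then equals its $i$th term near $x_i$. Convolve it with a narrow radial mollifier to get $f$. The tangent plane of $f$ at $x_i$ is $a_i$ plus a constant independent of $i$. Finally, $d_f(q,x_i)=f(q)-\ell_{x_i}(q)$. □

A *pointer machine structure* is a directed graph of bounded out-degree in which each node stores at most one data point. A query follows edges from a root and must visit a node for each point it reports. The structure of Theorem 14 is of this kind. The next proof combines the counting argument of Chazelle (1990) with graphs of polynomials, as in the lower bounds of Afshani and Cheng (2021).

**Theorem 16.** *Let $D\ge6$, $m=\lfloor D/3\rfloor$, and $m\le k\le n$. Almost surely there is a smooth strongly convex $f$, depending on $X$ and $k$, with the following property. Any pointer machine structure that reports the $k$ right NNs of every $q\in K$ in $O(k)$ time has size $\Omega(n^m/k^{m^2})$.*

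*Proof.* We may assume $n\ge2mk^m$, since the bound is otherwise constant. Label $k\lfloor n/k\rfloor$ of the points by the pairs $(\alpha,\beta)\in\{1,\dots,k\}\times\{1,\dots,\lfloor n/k\rfloor\}$, and the rest by $(1,0)$. Consider the polynomials $g$ of degree $m-1$ whose coefficients are positive integers at most $\lfloor n/k\rfloor/(mk^{m-1})$. There are $\Omega(n^m/k^{m^2})$ of them.

For each label, $g(0)^2-(\beta-g(\alpha))^2$ is an affine function of the coefficients of $g$ and the nonconstant coefficients of $g^2$. These form a vector $b$ with $3m-2\le D-2$ coordinates. Pad with zeros, rescale so that all the queries $(0,b)$ lie in $K$, and apply Claim 15. The $k$ right NNs of the query for $g$ are exactly the points whose labels lie on the graph of $g$. So any $m$ points occur together in at most one answer.

Each query explores a tree of $O(k)$ nodes. A tour of this tree has length $O(k)$ and passes all $k$ answers, so some $m$ answers lie in a stretch of length $O(1)$. The highest node of that stretch reaches all $m$ in $O(1)$ steps. Charge the query to this node. A node reaches only $O(1)$ sets of $m$ points in so few steps, so it is charged $O(1)$ times. □

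For $k=\lceil\log n\rceil$, logarithmic query time on the same database thus needs only linear space on the left, but can need $n^{\lfloor D/3\rfloor}/\log^{O(1)}n$ space on the right.

## 6. Conclusion

For evenly spread random data in fixed dimension, each side has a guarantee over all Bregman divergences that the other lacks. Right neighbors are nearly free of hubs, while left neighbors obey a square root law. Left neighbors can always be retrieved quickly in linear space, while right neighbors, in the setting of Theorem 16, cannot.

Our constants grow rapidly with $D$, and we have not tested the data structure in practice. Two mathematical questions also remain. Can the factor $\log^2(2/\epsilon)$ between Theorems 10 and 11 be removed? And is right retrieval already harder than left retrieval in dimensions three to five?
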